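\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\KL}{\mathcal D_{\rm KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Annealed variational inference with many modes:\\ Exact recovery and an exponential obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealing is a standard remedy for mode collapse in variational inference, but the theory of its dynamics has centered on two modes. We study Gaussian mixture targets with any number $K$ of well-separated modes. When the modes are nearly equidistant, we prove that annealed gradient flow with exactly $K$ randomly initialized components places one component on each mode. The time required grows logarithmically with the dimension, which is optimal. The reason is that at high temperature the free energy whitens the means and then solves a cubic tensor problem, which we show has no spurious local optimum. When the modes are arranged hierarchically, the conclusion is reversed. We exhibit targets with equal weights and identity covariances on which infinitely slow annealing, from an arbitrarily high temperature, needs $e^{\Theta(K)}$ components to find all modes.
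\end{abstract}

\section{Introduction}

Variational inference (VI) approximates a target $\pi$ by minimizing $\KL(q\|\pi)$ over a tractable family. On a multimodal target, gradient methods often return a $q$ that ignores some modes. A common response is to fit the tempered density proportional to $\pi^{1/T}$ and to lower $T$ to one during training \citep{wu}.

\citet{flg} analyzed this procedure for two Gaussian components and two modes. They found that the two means move in opposite directions at high temperature, and they derived an approximate collapse probability with one fitted constant. Their experiments with normalizing flows suggest a similar behavior on five nearly orthogonal modes. They recommend raising the initial temperature and the annealing time together until collapse disappears.

With two modes, separating the components is enough. With $K$ modes, the dynamics has to solve an assignment problem. All $K^K$ assignments of $K$ components to modes are traps at low temperature, and only a fraction $K!/K^K$ of them cover the target. It is not clear why annealing should select one of these, or whether slower annealing eventually succeeds on every target. Our \textbf{main contributions} are:
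\begin{itemize}
\item For every $K$ and nearly equidistant modes, we prove that the high-temperature free energy has exactly $K!$ local minima, one for each perfect matching of components to modes. A plateau of length $O(\log d)$ followed by cooling recovers all modes with high probability (Theorem~\ref{th:one}).
\item We identify the mechanism. The first three orders of the high-temperature expansion center the means, whiten them, and maximize a sum of cubes over an orthogonal group. We show that this last problem has no spurious second-order critical point (Proposition~\ref{pr:cubic}).
\item We prove that slow annealing is not a general cure. On a hierarchical target, exponentially many components are necessary and sufficient for quasi-static annealing to find every mode (Theorem~\ref{th:two}).
\end{itemize}

\paragraph{Related works.}
The model comes from \citet{flg}, who build on the study of collapse without annealing by \citet{sgl}. Gradient flows over isotropic mixtures are developed by \citet{huix} and \citet{talamon}. \citet{leminh} describe the low-temperature limit of optimal mixtures, whereas we ask which mixture the dynamics reaches. For the reverse Fisher divergence, \citet{tyurin} proves that each widely initialized component converges near the mode initially closest to it, so that coverage comes from overparametrization. To our knowledge, Theorem~\ref{th:one} is the first guarantee that annealed VI recovers an arbitrary number of modes from a random start with no spare components.

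Successive splittings under cooling are familiar from deterministic annealing for clustering \citep{rose}. Tempered Markov chains can fail when modes have unequal widths \citep{woodard}, but simulated tempering samples mixtures with a common covariance in time polynomial in the problem parameters \citep{glr}. Theorem~\ref{th:two} concerns the latter class.

Whitening followed by third-order decomposition is a classical moment method \citep{hsu}, and \citet{anderson} recover the vertices of a simplex one at a time by maximizing a third moment. For the sum of fourth powers on the orthogonal group, the absence of spurious maxima is due to \citet{boumal} and, independently, \citet{jin}. We borrow from the latter a rank-two test direction at a largest entry. The positivity argument used there does not apply to cubes and has to be replaced. Bounding the number of atoms by counting zeros of a Gaussian convolution is an idea used for channel capacity by \citet{dytso}.

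\section{Setup and main results}

\subsection{Annealed VI with $K$-mode Gaussian mixtures}
The target and the student are
\[
\pi=\sum_{k=1}^Kp_k\,\mathcal N(a_k,I_d),\qquad q=\frac1n\sum_{i=1}^n\mathcal N(\mu_i,\sigma^2I_d).
\]
Throughout, $Z$ is a standard Gaussian vector, a configuration is a matrix whose rows are the means, and $|\cdot|$ is the Euclidean or Frobenius norm. Let $\mathcal I(y)$ be the mutual information between a uniform label $J\in\{1,\dots,n\}$ and $y_J+Z$. Up to terms independent of $\mu$, the divergence from $q$ to the tempered target, multiplied by $nT$, is
\[
F_{T,\sigma}(\mu)=-\sum_i\E\log\pi(\mu_i+\sigma Z)-nT\,\mathcal I(\mu/\sigma).
\]
For a nonincreasing schedule $T(t)\ge1$ we consider
\begin{equation}\label{eq:flow}
\dot\mu=-\nabla F_{T,\sigma}(\mu),\qquad \tfrac{d}{dt}\sigma^2=-2(\sigma^2-T),\qquad\sigma^2(0)=T(0).
\end{equation}
The second equation is the high-dimensional variance law of \citet{flg}, with time rescaled by $n$. We take it as part of the model. It makes $\sigma$ nonincreasing and gives $\sigma^2\ge T$. Unlike those authors, we do not constrain the means to a sphere.

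Write $F_T=F_{T,\sqrt T}$. A critical point is \emph{stable} if its Hessian is positive semidefinite, and is a \emph{strict saddle} otherwise.

\subsection{Nearly equidistant modes}
Call the target \emph{$\delta$-regular at scale $R$} if
\[
\Big|\frac{|a_k-a_l|}{\sqrt2R}-1\Big|\le\delta\quad(k\ne l),\qquad \log\frac1{\min_kp_k}\le\delta R^2 .
\]
Independent uniform modes on a sphere of large radius $R$ in high dimension have this geometry with high probability. The weights may be very unequal.

\begin{theorem}\label{th:one}
For every $K\ge2$ there is $\theta_*$ with the following property. For all $\theta_0\ge\theta_*$ and $\kappa>0$ there is $\delta>0$ such that, for every target that is $\delta$-regular at scale $R$, with $n=K$ and $T_0=\theta_0R^2$:
\begin{enumerate}
\item[(i)] $F_{T_0}$ has exactly $K!$ local minima. They are nondegenerate and differ by relabeling. Every other critical point is a strict saddle.
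\item[(ii)] Draw the $\mu_i(0)$ independently from $\mathcal N(0,R^2I_d/d)$. Let $T(t)=T_0$ for $t\le t_h$, and let $T(t)\le\max\{1,T_0e^{-\kappa(t-t_h)}\}$ afterwards. With probability at least
\[
1-C\,d^{\,2K^2}e^{-ct_h},
\]
the solution of \eqref{eq:flow} satisfies, after relabeling,
\[
\limsup_{t\to\infty}|\mu_k(t)-a_k|\le e^{-R^2/5}\qquad(k=1,\dots,K).
\]
\end{enumerate}
The constants $c,C>0$ depend only on $\theta_0,\kappa,R$, the weights and the Gram matrix of the $a_k$. In particular they do not depend on $d$ or $t_h$.
\end{theorem}

A plateau of length $O(\log(d/\epsilon))$ thus gives collapse probability at most $\epsilon$. No schedule can do better than order $\log d$ (Remark~\ref{rk:lower}). Once the means are found, fitting the weights is a convex problem, and by joint convexity of $\KL$ its optimal value is asymptotically at most $\frac12e^{-2R^2/5}$.

\subsection{Hierarchical modes}
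We model infinitely slow annealing with vanishing gradient noise as follows. Say that $\mu'$ is \emph{reachable} from $\mu$ at temperature $T$ if, for every $\epsilon>0$, one can go from $\mu$ to $\mu'$ by finitely many segments of the gradient flow of $F_T$ and jumps of total length at most $\epsilon$. A \emph{quasi-static run} consists of a ladder
\[
T_0>T_1>\dots>T_J=1,\qquad T_{l+1}\ge T_l/2,
\]
and stable points $\mu^l$ of $F_{T_l}$, such that $\mu^{l+1}$ is reachable from $\mu^l$ at $T_{l+1}$. The ladder may be arbitrarily fine, and every ladder admits a run (Appendix~\ref{ap:flow}). A mode is \emph{found} if some final mean lies within distance one of it.

\begin{theorem}\label{th:two}
There is an absolute constant $N_0$ such that the following holds for all $K\ge2$, $n\ge1$ and $L\ge L_0(K,n)$, in every dimension. Let
\[
\pi=\frac1K\sum_{k=1}^K\mathcal N(L^ke_1,I_d).
\]
Every quasi-static run with $T_0\ge L^{2K}$ misses a mode if $n<(7/5)^{K-N_0}$, and finds all modes if $n\ge N_0(7/2)^K$.
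\end{theorem}

Taking the largest $L_0(K,n)$ over $n<(7/5)^{K-N_0}$ gives a single target that defeats all these widths, for every ladder and every sufficiently high initial temperature.

\section{Analytical analysis}

\subsection{Learning dynamics}
Let $r_j(x)$ be the posterior probability of student component $j$ given $x$. Let $m_q(x)$ and $C_q(x)$ be the mean and covariance of the $\mu_j$ under these probabilities. Similarly, $m_\pi(x)=x+\nabla\log\pi(x)$ is the posterior mean of the $a_k$. With $P_{ij}=\E\,r_j(\mu_i+\sigma Z)$, the flow reads
\begin{equation}\label{eq:force}
\dot\mu_i=-\mu_i+\E\,m_\pi(\mu_i+\sigma Z)+\frac T{\sigma^2}\big(\mu_i-(P\mu)_i\big).
\end{equation}
The critical points of $F_T$ therefore solve $(P\mu)_i=\E\,m_\pi(\mu_i+\sigma Z)$. Appendix~\ref{ap:flow} proves \eqref{eq:force} and the following facts.

\begin{lemma}\label{le:basic}
(a) $P$ is symmetric, stochastic and positive semidefinite. If $Pc=0$, and $c_i=c_j$ whenever $\mu_i=\mu_j$, then $c=0$.

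(b) $P_{ij}\le e^{-|\mu_i-\mu_j|^2/8\sigma^2}$. For any set $B$ of $N$ indices,
\[
\sum_{j\in B}P_{ij}|\mu_j-\mu_i|^2\le16\sigma^2\log(eN),\qquad \sum_{j\in B}P_{ij}|\mu_j-\mu_i|\le4\sigma\sqrt{\log(eN)}.
\]

(c) The Hessian of $F_T$ in a direction $D$ is
\begin{equation}\label{eq:hess}
\sum_iD_i^\top\E\Big[\frac{C_q}T-\nabla m_\pi\Big](\mu_i+\sigma Z)\,D_i+\frac nT\,\E_q\Big(\sum_jr_j(x)\ip{D_j}{x-\mu_j}\Big)^2 .
\end{equation}
The last term is at most $|D|^2$, and the Hessian is bounded independently of $\mu$ and $d$.

(d) At a critical point of $F_T$ all means lie in the affine span of the modes. The normal directions decouple in the Hessian, with block $P\otimes I$.
\end{lemma}

\subsection{The high-temperature regime}
Let $\V=\one^\perp\subset\R^K$, let $\Pi$ be the projection onto $\V$, and let $b_k=\Pi e_k$. We regard $\V$ as a subspace of the ambient space. Center a $\delta$-regular target, rotate it, and measure lengths in units of $R$. As $\delta\to0$ the modes tend to the $b_k$, and
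\begin{equation}\label{eq:limit}
-R^{-2}\log\pi(Rx)=\tfrac12|x|^2-\max_k\ip{b_k}x+\text{const}+o(1)(1+|x|)
\end{equation}
uniformly. After Gaussian smoothing with variance bounded above and below, all derivatives converge locally uniformly. At $T=\theta_0R^2$, in the variable $y=\mu/\sqrt T$, the limit of $F_T/T$ is, up to a constant,
\[
E_\lambda(y)=\tfrac12|y|^2-K\mathcal I(y)-\lambda\sum_iH(y_i),\qquad H(x)=\E\max_k\ip{b_k}{x+Z},\quad\lambda=\theta_0^{-1/2}.
\]

Its critical points have size $O(\varepsilon)$, where $\varepsilon$ is a fixed multiple of $\sqrt\lambda$. Write $y_i=\varepsilon(\xi+w_i)$ with $\sum_iw_i=0$, and let a subscript $\V$ denote projection. Appendix~\ref{ap:land} shows that, for some $\gamma>0$,
\begin{equation}\label{eq:exp}
\begin{split}
E_\lambda=\text{const}+\frac{K\varepsilon^2}2|\xi|^2&+\frac{\varepsilon^4}K\Big(\frac14|w^\top w|^2-\frac12|w_\V|^2-\frac K2|\xi_\V|^2\Big)\\
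&-\gamma\varepsilon^5\sum_{i,k}\ip{\xi+w_i}{b_k}^3+O(\varepsilon^6).
\end{split}
\end{equation}
The first term centers the means. The second arranges them as a regular simplex in $\V$, but leaves its orientation free. The third selects the orientation, through the following problem.

\begin{proposition}\label{pr:cubic}
On the group $\{M\in O(K):M\one=\one\}$, the only critical points of $\sum_{i,k}M_{ik}^3$ with negative semidefinite Hessian are the permutation matrices. At these points the Hessian is negative definite.
\end{proposition}

This is proved in Appendix~\ref{ap:cubic}. It yields the landscape of the limit model.

\begin{proposition}\label{pr:land}
For all sufficiently small $\lambda>0$:

(a) The stable points of $E_\lambda$ are exactly the $K!$ relabelings of a configuration $y_i=r_0b_i$ with $r_0>0$. They are nondegenerate minima.

(b) The critical set is a disjoint union of compact sets $\mathcal C_1$ and $\mathcal C_2$. On $\mathcal C_1$ the means are affinely independent. There is $a>0$ such that at every point of $\mathcal C_2$ the Hessian has an eigenvalue below $-a$ and none equal to $-a$.
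\end{proposition}

\subsection{Mode collapse probability}
We need a quantitative version of the avoidance of strict saddles \citep{lee}. The critical points need not be isolated, and we only know the entropy to be analytic at affinely independent configurations. The next statement allows for both difficulties.

\begin{proposition}\label{pr:escape}
Let $E$ be smooth and coercive on a Euclidean space, with gradient flow $\phi_t$, and let $\mathcal O$ be open and forward invariant. Suppose that every critical point $z\notin\mathcal O$ belongs to a compact set $S$ of critical points such that:
\begin{enumerate}
\item[(a)] for some $a>0$, the Hessian at each point of $S$ has an eigenvalue below $-a$ and none equal to $-a$;
\item[(b)] either $S$ is relatively open in the critical set, or $S=\{z\}$ and $E$ is analytic near $z$.
\end{enumerate}
Then for each compact $\mathcal K$ there are $c,C>0$ with $\mathrm{Leb}\{x\in\mathcal K:\phi_tx\notin\mathcal O\}\le Ce^{-ct}$ for all $t\ge0$.
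\end{proposition}

By rotation invariance, \eqref{eq:flow} reduces to a flow in a dimension that depends only on $K$, with an initial density bounded by a power of $d$. This gives the probability in Theorem~\ref{th:one}. Appendix~\ref{ap:one} contains the details and shows that cooling preserves the matching.

\subsection{Splitting of a cluster}
At each scale, the target of Theorem~\ref{th:two} looks bimodal: one mode faces a tight cluster formed by all the lower ones. We are led to $N$ components on the line, with potential $\frac12(|x|-1)^2$, so that $m_\pi=\operatorname{sign}$, and with $T=\sigma^2=\theta$. An \emph{atom} is a maximal set of coinciding means. A state is \emph{split} if it has an atom of $N_-\ge2$ means below $-1$, an atom of $N_+\ge2$ means above $1$, and at most one other mean, lying between them.

\begin{proposition}\label{pr:split}
For every sufficiently small $\theta_1>0$ there is $N_0$ such that the following holds for $N\ge N_0$ and $\theta\in[\frac12N^{-1/2},\theta_1]$. Every stable state is split, or gives $q$-mass at least $0.9$ to one of the half-lines $\R_\pm$. Moreover, in a stable state:
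\begin{enumerate}
\item[(a)] if it is split, an atom of at least $N/4$ means lies within $2e^{-1/2\theta}+N^{-1/2}$ of $\pm1$;
\item[(b)] if $\theta\ge\theta_1/2$, it is split and $\min N_\pm\ge0.288N$;
\item[(c)] if $\theta\le N^{-1/2}$, every mean lies within $1/10$ of $\pm1$.
\end{enumerate}
\end{proposition}

The number in (b) comes from the stability threshold $4/(4+\pi^2)\approx0.2884$. A single mode therefore takes a fixed fraction of the available components, however many modes are hidden on the other side. By the time those modes are resolved, the allocation is frozen. Appendix~\ref{ap:two} turns this into a proof of Theorem~\ref{th:two}.

\section{Conclusion}
The effect of annealing depends on the geometry of the modes. When they share one length scale and are nearly equidistant, the high-temperature phase coordinates $K$ components into a perfect matching. When the scales are nested, each splitting uses up a fixed fraction of the components, and no quasi-static schedule avoids an exponential cost.

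Our results concern fixed uniform weights and a common variance. The constants $\theta_*,\delta,c,C$ and $L_0$ are not explicit. Theorem~\ref{th:one} allows any prescribed cooling rate after the plateau, but $\delta$ depends on that rate, so the limit $\kappa\to0$ at a fixed target is not covered. It would be useful to quantify the dependence on $K$, and to determine whether reallocating components during training removes the obstruction of Theorem~\ref{th:two}.

\appendix

\section{Gradient flow equations}\label{ap:flow}

The gradient of $n$ times the entropy of $q$ with respect to $\mu_i$ is $-\E\nabla\log q(\mu_i+\sigma Z)$. Since $\sigma^2\nabla\log q(x)=m_q(x)-x$, this gives \eqref{eq:force}.

\begin{proof}[Proof of Lemma~\ref{le:basic}]
(a) Let $\varphi_j$ be the density of component $j$. Then $P_{ij}=\int\varphi_i\varphi_j/\sum_l\varphi_l=n\E_q[r_ir_j]$. If $Pc=0$, then $\sum_jc_j\varphi_j=0$. Gaussians with distinct centers are linearly independent, so $c=0$.

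(b) Suppose that $\mu_i$ belongs to an atom of $N'$ means, and that $B$ is an atom of $N''$ means at distance $\Delta>0$ from it. Keeping only these atoms in the denominator and using the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:atoms}
\sum_{j\in B}P_{ij}\le\min\Big\{\frac{N''}{N'},\ \frac12\sqrt{\frac{N''}{N'}}\,e^{-\Delta^2/8\sigma^2}\Big\}.
\end{equation}
Keeping only $\varphi_i$ and $\varphi_j$ gives the bound on $P_{ij}$. For a general set $B$, put $\ell^2=8\sigma^2\log(eN)$. Means within distance $\ell$ contribute at most $\ell^2$ to the second moment. Each other mean contributes at most $\ell^2/(eN)$. The first moment follows by Cauchy--Schwarz.

(c) The second variation of $\int q\log(q/\pi^{1/T})$ is $\int\ddot q\log(q/\pi^{1/T})+\int\dot q^2/q$. Integrate the first term by parts and use $T\nabla^2\log q=C_q/T-I$ to get \eqref{eq:hess}. Jensen's inequality for the weights $r_j$ bounds the last term. The rest is bounded because $\E\tr C_q(\mu_i+\sigma Z)\le\sum_jP_{ij}|\mu_j-\mu_i|^2$ and $\nabla m_\pi$ is a covariance of the modes.

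(d) Put the origin in the affine span. The normal components satisfy $P\mu^\perp=0$, so they vanish by (a). Linearizing the normal gradient $P\mu^\perp$ at $\mu^\perp=0$ gives the block.
\end{proof}

\paragraph{Existence of quasi-static runs.}
By \eqref{eq:force} and (b), $\dot\mu=-\mu+O(1)$. So $F_T$ is coercive, and the set reachable from any $\mu$ is compact. Reachability is transitive and does not increase $F_T$. A minimizer of $F_T$ over the reachable set is therefore critical. It is stable, since otherwise its unstable manifold would contain reachable points of lower energy.

\section{The cubic landscape}\label{ap:cubic}

\begin{lemma}\label{le:scalar}
Let $0<m<1$ and $s^2=1-m^2$. Let finitely many numbers $x_l\le m$ satisfy $\sum_lx_l^2=s^2$, and let $X$ equal $x_l$ with probability $x_l^2/s^2$. If $\alpha:=m-\E X\le1$, then $\Var X\le\alpha-m\alpha^2$.
\end{lemma}

\begin{proof}
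Let $-t=\min_lx_l$. From $\E(m-X)(X+t)\ge0$ we get $\Var X\le\alpha(m-\alpha+t)$. This proves the claim if $t\le(1-m)(1+\alpha)$.

Suppose that $t>(1-m)(1+\alpha)$. Then $m+t>1$, and
\[
\alpha\ge\frac{(m+t)t^2}{s^2}>(1+\alpha)^2\,\frac{1-m}{1+m}\ge4\alpha\,\frac{1-m}{1+m},
\]
so $m>3/5$. With $\tau=t/s$, we have $\E X\le s[(1-\tau^2)^{3/2}-\tau^3]$. Since $\sqrt{1-\tau^2}\le(2-\tau)/\sqrt3$,
\[
\E X+2t\le s\,p(\tau),\qquad p(\tau)=(1-\tau^2)(2-\tau)/\sqrt3-\tau^3+2\tau .
\]
On $[0,1]$ we have $p''\le-2$, while $p(\frac12)<1.525$ and $|p'(\frac12)|<0.05$. Hence $p<1.53$, and
\[
\alpha\ge m+2t-1.53s>m+2(1-m)(1+\alpha)-1.53s .
\]
That is, $(2m-1)\alpha>2-m-1.53s$. If $\alpha\le0.45$, this gives $1.9m+1.53s>2.45$, which is impossible because $1.9^2+1.53^2<2.45^2$. So $0.45<\alpha\le1$.

The range of $X$ has length at most $\sqrt2s$, so $\Var X\le s^2/2$. The function $\alpha-m\alpha^2-s^2/2$ is concave in $\alpha$. At $\alpha=1$ it equals $(1-m)^2/2$. At $\alpha=0.45$ it equals $m^2/2-0.2025m-0.05$, which is positive for $m\ge3/5$. The claim follows.
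\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cubic}]
Let $M^{\circ2}$ be the entrywise square and $\Lambda=M^\top M^{\circ2}$. Since $M^{\circ2}$ is doubly stochastic, $\|\Lambda\|_{\rm op}\le1$ and $\Lambda\one=\Lambda^\top\one=\one$. For a skew matrix $A$, the first two derivatives of $\frac13\sum M_{ik}^3$ along $Me^{tA}$ are $\ip\Lambda A$ and
\[
Q(A)=2\sum_{j,l}M_{jl}(MA)_{jl}^2+\ip\Lambda{A^2}.
\]
The admissible directions are those with $A\one=0$. At a permutation matrix, $Q(A)=-|A|^2$. Now let $M$ be any other critical point. Since $\Lambda-\Lambda^\top$ is admissible, $\Lambda$ is symmetric.

\emph{Removing the constraint.} Any skew $A$ equals $A_0+A_1$, where $A_1=\omega\one^\top-\one\omega^\top$, $\omega=A\one/K$, and $A_0$ is admissible. We have $(MA_1)_{jl}=(M\omega)_j-\omega_l$. The cross terms in $Q$ vanish, because $A_0$ and $MA_0M^\top$ have zero diagonal and $\Lambda\one=\one$. Also $\sum_{j,l}M_{jl}((M\omega)_j-\omega_l)^2=0$ and $A_1^2=-K\omega\omega^\top-|\omega|^2\one\one^\top$. Therefore
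\begin{equation}\label{eq:free}
Q(A_0)=Q(A)+K^{-1}(A\one)^\top(I+\Lambda)(A\one)\ge Q(A).
\end{equation}

\emph{The test direction.} Let $m=M_{ik}$ be the largest entry different from $1$. Some row contains no $1$ and sums to one, so $0<m<1$. Row $i$ and column $k$ contain no $1$, so their entries are at most $m$. Put
\[
u=M^\top e_i,\quad v=e_k,\quad c=Me_k,\quad s^2=1-m^2,\quad A=uv^\top-vu^\top,\quad B=mI-\Lambda .
\]
Then $\ip uv=m$, $\Lambda u=\Lambda^\top u=u^{\circ2}$ and $\Lambda v=M^\top c^{\circ2}$. In particular $u^\top Bv=0$. From $MA=e_ie_k^\top-cu^\top$ and $A^2=m(uv^\top+vu^\top)-uu^\top-vv^\top$ we obtain
\begin{align*}
Q(A)&=2m-2m^3+2\ip{\Lambda u}{\Lambda v}-u^\top\Lambda u-v^\top\Lambda v\\
&=2\ip{Bu}{Bv}+u^\top Bu+v^\top Bv .
\end{align*}
Define $X,\alpha$ as in Lemma~\ref{le:scalar} from the other entries of row $i$, and $X',\alpha'$ from those of column $k$. Then $\alpha,\alpha'\ge0$ and
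\[
u^\top Bu=s^2\alpha,\qquad |Bu|^2=s^2(\alpha^2+\Var X),
\]
with the same identities for $v,\alpha',X'$. The vector $e=u-v$ equals $A\one$, and it satisfies $|e|^2=2(1-m)$ and $e^\top Be=s^2(\alpha+\alpha')$.

\emph{Case $\alpha+\alpha'>1$.} Since $\Lambda^2\preceq I$, we have $B^2\preceq2mB+s^2I$. Thus
\[
4\ip{Bu}{Bv}\ge-|Be|^2\ge-2ms^2(\alpha+\alpha')-2s^2(1-m).
\]
It follows that $Q(A_0)\ge Q(A)\ge s^2(1-m)(\alpha+\alpha'-1)>0$.

\emph{Case $\alpha+\alpha'\le1$.} The projections of $Bu$ and $Bv$ on the span of $u,v$ are $\alpha(u-mv)$ and $\alpha'(v-mu)$. Their inner product is $-ms^2\alpha\alpha'$. The orthogonal remainders have squared norms $s^2\Var X$ and $s^2\Var X'$. By Lemma~\ref{le:scalar},
\begin{align*}
Q(A)/s^2&\ge\alpha+\alpha'-2m\alpha\alpha'-2\sqrt{\Var X\Var X'}\\
&\ge(\alpha-m\alpha^2-\Var X)+(\alpha'-m\alpha'^2-\Var X')\ge0 .
\end{align*}
Moreover $e^\top(I+\Lambda)e=s^2(2-\alpha-\alpha')>0$. So \eqref{eq:free} gives $Q(A_0)>0$ in this case too.
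\end{proof}

\section{High-temperature landscape}\label{ap:land}

\begin{proof}[Proof of Proposition~\ref{pr:land}]
Lemma~\ref{le:basic} applies to the limit model, with the derivatives of $m_\pi$ taken after smoothing.

\emph{Expansion.} By permutation symmetry,
\[
H(x)=H(0)+\frac{c_2}2|x_\V|^2+\frac{c_3}6\sum_k\ip x{b_k}^3+O(|x|^4).
\]
Let $\varphi,\Phi$ be the standard normal density and distribution function. For $x\in\R^K$,
\[
\E\max_k(x_k+Z_k)=\int\Big(1_{t>0}-\prod_k\Phi(t-x_k)\Big)dt,
\]
and this differs from $H(\Pi x)$ by a linear function. Taking $\partial_1\partial_2$ and $\partial_1\partial_2\partial_3$ at zero gives
\[
c_2=K\int\varphi^2\Phi^{K-2}>0,\qquad c_3=\frac{K^2}2\int\varphi^3\Phi^{K-3}>0 .
\]
For $K=2$ the cubic polynomial vanishes identically, and any $c_3>0$ will do.

The smooth even function $\Psi(y)=\frac12|y|^2-K\mathcal I(y)$ equals $K\,\E[\mathcal L\log\mathcal L]$, where $\mathcal L=K^{-1}\sum_ie^{\ip{y_i}Z-|y_i|^2/2}$. Write $y_i=\bar y+z_i$ with $\sum_iz_i=0$. Translation invariance of $\mathcal I$ gives $\Psi(y)=\frac K2|\bar y|^2+\Psi(z)$. At $z$, the leading term of $\mathcal L-1$ is $\frac12(Z^\top\Sigma Z-\tr\Sigma)$ with $\Sigma=z^\top z/K$. Hence
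\[
\Psi(z)=\frac{|z^\top z|^2}{4K}+O(|z|^6).
\]
Setting $\varepsilon^2=Kc_2\lambda$ proves \eqref{eq:exp}. By Taylor's formula, the remainder is $\varepsilon^6$ times a smooth function of $(\varepsilon,\xi,w)$.

\emph{Location of the critical points.} They solve $(Py)_i=\lambda\nabla H(y_i)$. By Lemma~\ref{le:basic}(b,d), they are bounded and their rows lie in $\V$. Their limits as $\lambda\to0$ solve $Py=0$, so they vanish by Lemma~\ref{le:basic}(a). Summing the equations gives $|\bar y|\le C\lambda|z|$. Taking the inner product with $y$ gives $c|z|^4\le C\lambda|z|^2$. Thus $w=O(1)$ and $\xi=O(\varepsilon^2)$. Every limit of $w$ is critical for $W(w)=\frac14|w^\top w|^2-\frac12|w_\V|^2$. This means $ww^\top w=w$, so the limit is a partial isometry of $\V$.

Let $\mathcal C_1$ consist of the critical points near partial isometries of rank $K-1$, and $\mathcal C_2$ of those near lower ranks. These sets are disjoint and compact, and on $\mathcal C_1$ the means are affinely independent. The Hessian of $W$ is
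\[
D\mapsto Dw^\top w+wD^\top w+ww^\top D-D_\V .
\]
In singular bases of a partial isometry of rank $j$, its eigenvalues are seen to lie in $\{-1,0,1,2\}$, with $-1$ of multiplicity $(K-1-j)^2$. Up to $O(\varepsilon^3)$, the Hessian of $E_\lambda$ in $y$ is block diagonal. Its blocks are $I+O(\varepsilon^2)$ on translations and $\varepsilon^2\nabla^2W/K$ on centered directions. This proves (b) with $a=\varepsilon^2/2K$.

\emph{Stable points.} By (b), a limit $U$ of the matrices $w$ at stable points has rank $K-1$. Then $M=U+\one\one^\top/K$ is orthogonal, $M\one=\one$, and $\sum U_{ik}^3-\sum M_{ik}^3$ depends only on $K$. Along $we^{tA}$, with $A$ skew and $A\one=0$, the terms of order $\varepsilon^2$ and $\varepsilon^4$ in \eqref{eq:exp} are constant. Divide the first- and second-order conditions by $\varepsilon^5$ and pass to the limit. Proposition~\ref{pr:cubic} shows that $M$ is a permutation matrix. After relabeling, $w\to\Pi$.

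Near $\Pi$ use polar coordinates $w=SO$ on $\V$, and consider
\[
\big(\varepsilon^{-2}\partial_\xi E_\lambda,\ \varepsilon^{-4}\partial_SE_\lambda,\ \varepsilon^{-5}\partial_OE_\lambda\big)=0 .
\]
This system extends smoothly to $\varepsilon=0$, where $(\xi,S,O)=(0,I,I)$ solves it. The Jacobian there is block triangular. Its diagonal blocks are $KI$, $2I/K$, and a nonzero multiple of the Hessian in Proposition~\ref{pr:cubic}; the last is absent if $K=2$. The implicit function theorem gives a unique nearby critical point, nondegenerate along $\V$. It is nondegenerate in the normal directions by Lemma~\ref{le:basic}(a,d).

By uniqueness, this point is invariant under simultaneous permutations of components and modes. So $y_i=r_0b_i$ with $r_0>0$. A global minimizer of $E_\lambda$ exists and is stable, so it is one of the $K!$ relabelings. All of them are therefore nondegenerate minima.
\end{proof}

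\section{Mode collapse probability estimate}\label{ap:one}

\subsection{Escape from saddles}
\begin{proof}[Proof of Proposition~\ref{pr:escape}]
Call a point \emph{good} if the asserted bound holds on some neighborhood of it. The good set is open and contains $\mathcal O$. If $\phi_tx$ is good, so is $x$. By compactness it suffices to show that all points are good. Otherwise, let $z$ be a bad point of minimal energy. It must be critical. Take $S$ and $a$ as in the hypothesis, and let $S_\eta$ be the $\eta$-neighborhood of $S$.

\emph{Few trajectories remain in $S_\eta$.} Near $S$, the matrix $J(x)=-\operatorname{sign}(\nabla^2E(x)+aI)$ is smooth, and $J(-\nabla^2E-aI)\succeq gI$ for some $g>0$. Let $x(t)$ and $x(t)+\zeta(t)$ be trajectories in $S_\eta$, and put $\nu=\ip\zeta{J(x)\zeta}$. Both have speed $O(\eta)$, and $\dot\zeta=-\nabla^2E(x)\zeta+O(|\zeta|^2)$. Fix a small $\rho$, and then $\eta\ll\rho$. As long as $|\zeta|\le\rho$,
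\[
2a\nu+g|\zeta|^2\le\dot\nu\le C\eta|\zeta| .
\]
Suppose that $\nu(0)>0$ and $|\zeta(0)|<\rho$. Then $\nu$ stays positive, so $|\zeta|\le C\eta/g<\rho$ for as long as both trajectories remain in $S_\eta$. If they remain until time $t$, then $\nu(0)\le\rho^2e^{-2at}$.

Let $\mathcal B$ be a small ball around $z$. For two points of $\mathcal B$ whose difference lies in the positive eigenspace of $J(z)$, we have $\nu(0)\ge|\zeta(0)|^2/2$. By Fubini's theorem, the points of $\mathcal B$ that remain in $S_\eta$ until time $t$ have measure at most $Ce^{-at}$.

\emph{Leaving costs energy.} If $\mathcal B$ is small enough, there is $h>0$ such that a trajectory from $\mathcal B$ has energy at most $E(z)-h$ when it leaves $S_\eta$. If $S$ is relatively open, this holds because the trajectory crosses a shell on which $|\nabla E|$ is bounded below. In the analytic case we use the inequality of \citet{loj}: near $z$, $|E-E(z)|^{1-\omega}\le C|\nabla E|$ for some $\omega\in(0,1)$. It bounds the length of the trajectory by a constant times the sum of $|E-E(z)|^\omega$ at its two ends. The length is at least $\eta/2$ and $E$ decreases, which gives the claim.

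The compact set $\{E\le E(z)-h\}$ consists of good points, so the bound holds on it. On a sublevel set, $\phi_t$ contracts volume by at most a factor $e^{Ct}$. Splitting at time $\vartheta t$ gives
\[
\mathrm{Leb}\{x\in\mathcal B:\phi_tx\notin\mathcal O\}\le Ce^{-a\vartheta t}+Ce^{C\vartheta t}e^{-c(1-\vartheta)t}.
\]
For small $\vartheta>0$ this shows that $z$ is good, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:one}}
Choose $\theta_*$ so that Proposition~\ref{pr:land} applies in every ambient dimension from $K-1$ to $4K$. Until the last step, lengths are measured in units of $R$ and temperatures in units of $R^2$. This preserves the form of \eqref{eq:force}.

\paragraph{Landscape.}
The critical points of $F_{T_0}$ are uniformly bounded. By \eqref{eq:limit}, for small $\delta$ they are close to those of the limit model, and so are their Hessians. Each nondegenerate minimum continues to a unique critical point, which is a nondegenerate minimum. All other critical points are strict saddles, and Proposition~\ref{pr:land}(b) persists. With Lemma~\ref{le:basic}(a,d), this proves (i) in every dimension.

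The function $F_{T_0}$ is analytic near $\mathcal C_1$. Indeed, its target term is a Gaussian convolution, and
\[
K\mathcal I(y)=K\log K-\sum_i\E\log\Big(1+\sum_{j\ne i}e^{\ip{y_j-y_i}Z-|y_j-y_i|^2/2}\Big).
\]
For affinely independent $y$, each expectation integrates a fixed function of linear growth against a nondegenerate Gaussian density on $\R^{K-1}$ whose parameters are polynomial in $y$. So Proposition~\ref{pr:escape} applies, with $S=\{z\}$ on $\mathcal C_1$ and $S=\mathcal C_2$ otherwise. We take for $\mathcal O$ a small open sublevel set around the $K!$ minima.

\paragraph{The plateau.}
Let $d\ge4K$, and fix a $K$-dimensional linear subspace containing the uncentered modes. Write $\mu(0)=(X,Y)$, with $X$ in that subspace and $Y$ orthogonal to it. The flow preserves the row span of $Y$ and commutes with isometries of the orthogonal complement. It is therefore isometric to the flow in $\R^{2K}$ started from $(X,Y')$, where $Y'=(YY^\top)^{1/2}O$ and $O$ is an independent Haar orthogonal matrix.

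By the Wishart formula, $Y'$ has density proportional to $|\det Y'|^{d-2K}e^{-d|Y'|^2/2}$. Its logarithm is $Cd$-Lipschitz in a fixed neighborhood of the maximizer $\sqrt{1-2K/d}\,I$. Integrating over a ball of radius $c/d$ bounds the density by $Cd^{K^2}$. Hence $(X,Y')$ has density at most $Cd^{2K^2}$. For the finitely many $d<4K$ no reduction is needed.

The initial norm exceeds $e^{\vartheta t_h}$ with probability at most $Ce^{-2\vartheta t_h}$. Otherwise, since $\dot\mu=-\mu+O(1)$, the state lies in a fixed compact set at time $\vartheta t_h$. The Hessian is bounded, so by then the density has grown by at most $e^{C\vartheta t_h}$. For small $\vartheta$, Proposition~\ref{pr:escape} gives
\[
\mathbb P\big(\mu(t_h)\notin\mathcal O\big)\le Cd^{2K^2}e^{-ct_h}.
\]

\paragraph{Cooling.}
Restart time at $t_h$ and use the coordinates of \eqref{eq:limit}. Consider first the limit model, with the given functions $T$ and $\sigma$, started at $\mu_i=\sqrt{\theta_0}\,r_0b_i$. By symmetry $\mu_i=\rho(t)b_i$ at all times. Put $r=\rho/\sigma$, and define $A,B$ by $\nabla H(rb_i)=A(r)b_i$ and $P\mu=B(r)\mu$. Then $0\le B\le1$. Since $H$ is convex and $c_2>0$, the function $A$ is nondecreasing, with $0<A(r)\le1$ for $r>0$. Equation \eqref{eq:flow} and $T\le\sigma^2\le\theta_0$ give
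\[
\dot\rho=-\rho+A(r)+\frac T{\sigma^2}(1-B(r))\rho,\qquad
\dot r=\frac{A(r)}\sigma-\frac T{\sigma^2}\,rB(r)\ge\lambda A(r)-rB(r).
\]
The last expression vanishes at $r_0$, so $r\ge r_0$ by comparison. It follows that
\[
\rho(t)\ge\rho_-:=\min\{\sqrt{\theta_0}\,r_0,\ A(r_0)\}>0
\]
for every schedule.

Let $\Omega_i=\{x:\ip{b_i-b_k}x\ge\rho_-/2\text{ for all }k\ne i\}$, and fix a small $\eta>0$. The trajectories under consideration stay in a fixed ball. By Lemma~\ref{le:basic}(b), there is $\sigma_*>0$ such that for $\sigma\le\sigma_*$ and all small $\delta$, the true flow satisfies
\begin{equation}\label{eq:trap}
|\dot\mu_i+\mu_i-b_i|\le\eta\qquad\text{whenever }\mu_i\in\Omega_i .
\end{equation}
Since $\ip{b_i-b_k}{b_i}=1$ and $\rho_-\le1$, a mean cannot then leave $\Omega_i$. This holds wherever the other means are, so every assignment is a trap at low temperature.

The bound on the schedule provides a time $t_*$, depending only on $\theta_0,\kappa,\sigma_*$, such that $\sigma(t_*)\le\sigma_*$ when $R$ is large. On $[0,t_*]$ we have $\sigma^2\ge\theta_0e^{-2t_*}$. By \eqref{eq:limit} and Gr\"onwall's lemma, if $\delta$ and $\mathcal O$ are small enough, every true trajectory from $\mathcal O$ stays within $\rho_-/4$ of a relabeling of the symmetric one until $t_*$. Thus $\mu_i(t_*)\in\Omega_i$ for all $i$, and \eqref{eq:trap} gives $\limsup_t|\mu_i-b_i|\le\eta$.

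\paragraph{Final accuracy.}
Return to the original units, where $\sigma^2\to1$. The posterior probability of a mode $k\ne i$ at $x$ is at most $\sqrt{p_k/p_i}\,e^{(|x-a_i|^2-|x-a_k|^2)/4}$. For large $t$, its expectation at $x=\mu_i+\sigma Z$ is at most $e^{-(1/4-O(\delta+\eta))R^2}$. Lemma~\ref{le:basic}(b) gives the same bound for $P_{ij}$ with $j\ne i$. Since $R^2\ge\delta^{-1}\log2$, taking $\eta$ and $\delta$ small gives $|\dot\mu_i+\mu_i-a_i|\le e^{-R^2/5}$ for large $t$. This proves (ii).\qed

\begin{remark}\label{rk:lower}
The configurations in which all means have the same projection on the span of the modes form an invariant subspace of \eqref{eq:force}. The initial distance to this subspace is $O(d^{-1/2})$ in probability. By Lemma~\ref{le:basic}(c) and $T\le\sigma^2$, the vector field is Lipschitz uniformly in $d$ and in the schedule. So for some $c>0$, with probability tending to one, no two means approach different modes before time $c\log d$.
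\end{remark}

\section{Hierarchical targets}\label{ap:two}

\subsection{Stable states for two modes}
We use the variation-diminishing property of the Gaussian kernel \citep[Chapter~5]{karlin}. If a bounded, piecewise continuous function is not almost everywhere zero and has at most $j$ sign changes, then its convolution with a Gaussian has at most $j$ real zeros, counted with multiplicity.

\begin{proof}[Proof of Proposition~\ref{pr:split}]
Let $\varphi_\theta$ be the $\mathcal N(0,\theta)$ density, $g=\varphi_\theta*\operatorname{sign}$ and $f=\varphi_\theta*(m_q-\operatorname{sign})$. Criticality means $f(\mu_i)=0$, that is, $(P\mu)_i=g(\mu_i)$. Moving two coinciding means in opposite directions cancels the last term of \eqref{eq:hess}. So at an atom of at least two means we have $f'\ge0$, which reads
\begin{equation}\label{eq:stab}
2\varphi_\theta(\mu_i)\le\theta^{-1}\E\,C_q(\mu_i+\sqrt\theta Z)\le\theta^{-1}\sum_jP_{ij}(\mu_j-\mu_i)^2 .
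\end{equation}

\emph{Classification.} Since $m_q$ is nondecreasing, $m_q-\operatorname{sign}$ changes sign at most three times. Three changes require $\min_i\mu_i<-1$ and $\max_i\mu_i>1$. In particular there are at most three atoms.

Suppose that two atoms each contain at least two means. Then $f$ has two distinct zeros with $f'\ge0$, hence three zeros with multiplicity. So $\min_i\mu_i<-1$, $\max_i\mu_i>1$ and $f(+\infty)>0$. If there is a third atom, the zeros are simple and $f'<0$ at the middle one, which must be a single mean. The state is therefore split.

Otherwise one atom, at $x_+$ say, holds at least $N-2$ means. By \eqref{eq:atoms}, criticality and \eqref{eq:stab}, $|x_+|\le2$ and $2\varphi_\theta(x_+)\le3/\sqrt{N-2}$. For large $N$ this makes $|x_+|/\sqrt\theta$ large, so one half-line has mass at least $0.9$. If $\theta\ge\theta_1/2$, the two bounds are incompatible for large $N$.

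(a) Let the outer atoms be $x_-<x_+$ and put $\Delta=x_+-x_-$. Lemma~\ref{le:basic}(b) gives $2<\Delta\le C\sqrt{\log N}$. If $N_+\ge N/4$, then by \eqref{eq:atoms},
\[
0<x_+-1\le x_+-g(x_+)\le\Delta e^{-\Delta^2/8\theta}+4\Delta/N\le2e^{-1/2\theta}+N^{-1/2}.
\]

(b) The state is split by the classification. Assume that $N_+\ge N_-$, and let $x_0=(x_++x_-)/2$. The posterior log-odds of the outer atoms is $\ell(x)=\Delta(x-x_0)/\theta+\log(N_+/N_-)$. Let $r_\circ$ be the posterior probability of the middle mean, or zero if there is none. Then
\[
C_q\le\Delta^2\Big(\frac{e^\ell}{(1+e^\ell)^2}+r_\circ\Big),\qquad
\varphi_\theta(x-x_+)\le\varphi_\theta(\Delta/2)\sqrt{N_-/N_+}\;e^{\ell/2}.
\]
By \eqref{eq:atoms}, $\E\,r_\circ(x_++\sqrt\theta Z)\le1/N_+$. Also $\int e^{3\ell/2}(1+e^\ell)^{-2}d\ell=\pi/2$ and $\Delta\varphi_\theta(\Delta/2)\le2\varphi_\theta(1)$. So \eqref{eq:stab} gives
\[
2\varphi_\theta(x_+)\le\pi\varphi_\theta(1)\sqrt{N_-/N_+}+\frac{\Delta^2}{\theta N_+}.
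\]
Take $\theta_1$ small and then $N$ large. By (a), $\varphi_\theta(x_+)/\varphi_\theta(1)$ is close to one, and the last term is negligible compared with $\varphi_\theta(1)$. Hence $N_-/N_+\ge4/\pi^2-o(1)$, which proves (b).

(c) Moving a single mean in \eqref{eq:hess} gives $2\varphi_\theta(\mu_i)\le1+16\log(eN)$. For $\theta\le N^{-1/2}$ this forces $|\mu_i|/\sqrt\theta\to\infty$ as $N\to\infty$, so $|g(\mu_i)|\to1$. Finally $|\mu_i-g(\mu_i)|\le4\sqrt{\theta\log(eN)}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:two}}
We choose an absolute constant $\theta_1$ small enough, and then $N_0$ large enough. Below, $o(1)$ refers to $L\to\infty$ with $K,n$ fixed, uniformly over runs. Consider the following property.
\begin{quote}
$(\mathrm H_k)$ From some rung with $T\ge L^{2k}$ onwards, a fixed set of $n_k$ \emph{active} means stays within $L^{k+1}/8$ of the origin. Every other mean stays within $L^j/8$ of a fixed mode $a_j=L^je_1$ with $j>k$.
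\end{quote}
Property $(\mathrm H_K)$ holds with $n_K=n$. Indeed, some rung lies in $[L^{2K},2L^{2K}]$, and critical points satisfy $|\mu_i|\le L^K+4\sqrt{T\log(en)}$. We show that if $k\ge2$ and $(\mathrm H_k)$ holds with $N:=n_k\ge N_0$, then $(\mathrm H_{k-1})$ holds with
\begin{equation}\label{eq:rec}
\tfrac27n_k\le n_{k-1}\le\tfrac57n_k .
\end{equation}

\paragraph{Reduction to two modes.}
Use the coordinate $2x/L^k-e_1$ and the temperature $\theta=4T/L^{2k}$. Mode $k$ is now at $e_1$, the lower modes tend to $-e_1$, and the higher modes move infinitely far from these and from each other. Consider the rungs from the first with $\theta\le\theta_1$ to the first with $\theta\le N^{-1/2}$. The first has $\theta\ge\theta_1/2$, and all have $\theta\ge\frac12N^{-1/2}$. At each of them the means lie on the axis, by Lemma~\ref{le:basic}(d).

Group the means as in $(\mathrm H_k)$, and attach the modes $1,\dots,k$ to the active group. For a sample from component $i$, a mode $a_j$ of another group has expected posterior probability at most $Ce^{-c|\mu_i-a_j|^2/\theta}$. Criticality and Lemma~\ref{le:basic}(b) then put each mean within a bounded distance of the modes of its group. Posterior probabilities of student components in other groups are consequently exponentially small in the distance as well. So the gradient and the Hessian \eqref{eq:hess} decouple between groups, up to $o(1)$.

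By compactness, the active means at each rung are within $o(1)$ of a stable state of the two-mode model, at a temperature $\theta+o(1)$ lying in the same ranges of Proposition~\ref{pr:split} as $\theta$. We attach such a state to each rung. Each inactive group, centered at its mode, solves $P\mu=0$ in the limit. By Lemma~\ref{le:basic}(a), it is within $o(1)$ of that mode.

\paragraph{The split remains balanced.}
Call a rung \emph{balanced} if its attached state is split with $\min N_\pm\ge0.286N$. In the two-mode model define
\[
G_\theta(\mu)=\frac1N\sum_iU_\theta(\mu_i)-\mathcal I(\mu/\sqrt\theta),\qquad
U_\theta(y)=\frac{(|y|-1)^2}{2\theta}-\frac2\theta\,\E(\sqrt\theta Z-|y|)_+ .
\]
This is the relative entropy of $q$ with respect to the measure of density $\varphi_\theta(|x|-1)$, which gives mass at most one to each half-line. With $\mathfrak h$ the binary entropy, the log-sum inequality yields
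\begin{equation}\label{eq:logsum}
G_\theta\ge-\mathfrak h\big(q(\R_-)\big).
\end{equation}
In a split state, a sample has the sign of its component mean except with probability at most $e^{-1/2\theta}+1/N$. By data processing and Proposition~\ref{pr:split}(a,b), the first rung is balanced and has $G_\theta\le-\mathfrak h(0.288)+\epsilon$. Here $\epsilon$ can be made as small as we wish through the choice of $\theta_1$ and $N_0$.

To follow the energy along the run, let $\widetilde V$ be the function $-4L^{-2k}\log\sum_je^{-|x-a_j|^2/2}$ written in the new coordinates. Put
\[
\widetilde U_\theta(y)=\theta^{-1}\E\widetilde V(y+\sqrt\theta Z)-\frac d2,\qquad
\widetilde G_\theta(\mu)=\sum_{i=1}^n\widetilde U_\theta(\mu_i)-n\,\mathcal I(\mu/\sqrt\theta).
\]
Then $\widetilde G_\theta$ equals $F_T/T$ up to a term independent of $\mu$. At every rung under consideration,
\[
\widetilde G_\theta=NG_\theta+\text{const}+o(1),
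\]
where $G_\theta$ is evaluated at the attached state and the constant depends only on the fixed group sizes. Reachability does not increase $\widetilde G_\theta$, and lowering $\theta$ at fixed $\mu$ does not decrease $\mathcal I(\mu/\sqrt\theta)$. So consecutive rungs $(\theta,\mu)$ and $(\theta',\mu')$ satisfy
\begin{equation}\label{eq:step}
\widetilde G_{\theta'}(\mu')\le\widetilde G_\theta(\mu)+\int_{\theta'}^\theta\sum_i|\partial_s\widetilde U_s(\mu_i)|\,ds .
\end{equation}
Inactive means contribute $o(1)$ to the integrand, and for active means $\partial_s\widetilde U_s=\partial_sU_s+o(1)$. If the upper rung is balanced, Proposition~\ref{pr:split}(a) and $\theta\le2s$ bound the integrand by
\[
CNs^{-2}\big(e^{-1/2s}+N^{-1}\big)+o(1),
\]
with $C$ absolute. The term $N^{-1}$ also covers the possible middle mean.

Summing \eqref{eq:step} over any number of consecutive balanced rungs from the first shows that, at the next rung,
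\[
G_\theta\le-\mathfrak h(0.288)+\epsilon+C\big(e^{-1/2\theta_1}+N^{-1/2}\big)+o(1)<-\mathfrak h(0.287).
\]
The errors are integrated over a fixed interval, so this bound does not depend on the number of rungs. By \eqref{eq:logsum}, both half-lines have mass at least $0.287$. The attached state is thus split, with $\min N_\pm/N\ge0.287-e^{-1/2\theta_1}-1/N\ge0.286$. By induction, all these rungs are balanced.

\paragraph{The split freezes.}
At the last of these rungs, Proposition~\ref{pr:split}(c) puts every active mean within $1/4$ of $e_1$ or $-e_1$, with at least $2N/7$ on each side. At any lower temperature, an active mean within $1/2$ of $\pm e_1$ satisfies
\[
|\dot\mu_i+\mu_i\mp e_1|\le4\sqrt{\theta\log(eN)}+Ce^{-1/8\theta}+o(1)<\tfrac18 .
\]
Here we applied Lemma~\ref{le:basic}(b) to the active group. The inactive means contribute $o(1)$, since the same estimate at the earlier stages confines them along the flow. So the distance to $\pm e_1$ decreases whenever it lies in $[\frac14,\frac12]$. Jumps of total length $\epsilon<\frac14$ can raise it to at most $\frac14+\epsilon$. Reachability therefore preserves the closed balls of radius $\frac14$. In the original coordinates these have radius $L^k/8$ and centers $a_k$ and $0$. The last rung has $T\ge L^{2k}/(8\sqrt N)\ge L^{2(k-1)}$ for large $L$. This proves $(\mathrm H_{k-1})$ and \eqref{eq:rec}.

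\paragraph{Counting.}
The first assertion is empty if $K\le N_0$. Otherwise, suppose that the run finds all modes. Under $(\mathrm H_k)$ only active means can find the modes $1,\dots,k$, so $n_k\ge k$. Hence \eqref{eq:rec} applies successively for $k=K,\dots,N_0+1$, and $n\ge(7/5)^{K-N_0}$.

If $n\ge N_0(7/2)^K$, then \eqref{eq:rec} applies for all $k\ge2$, and every mode receives a nonempty group. At $T=1$, in the original units, the decoupling argument used for inactive groups puts each group within $o(1)$ of its mode. All modes are therefore found.\qed

\end{document}
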